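# The Exchange Rate between Gaussian and Transelliptical Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Transelliptical models are used to study networks and their changes on the premise that giving up Gaussianity costs little. This premise has so far been checked one estimator at a time. We prove a general transfer theorem and determine the cost. Let $d$ be the dimension and $\kappa$ the latent condition number. Every polynomial statistic of degree $D$ in $n$ Gaussian observations has a rank-based counterpart that estimates its mean equally well, at every parameter value, from $O(\kappa^2(n+D)+D\log(dD))$ transelliptical observations. No sparsity is needed, and $d$ may far exceed $n$. Given a pilot estimate, $O(\kappa^2n)$ observations suffice for arbitrary bounded statistics. The term $\kappa^2(n+D)$ is optimal. The reason is that, up to a factor of two in sample size, the transelliptical model is minimax equivalent to observing only the signs of Gaussian vectors. As an application, we estimate a differential graph with $s$ changes of constant size in polynomial time from about $\sqrt s$ observations.

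## 1 Introduction

A Gaussian graphical model describes a network by the zeros of a precision matrix. Gene expression and financial data are rarely Gaussian, so the model is often replaced by the transelliptical model [2], which allows an unknown radial law and unknown monotone transformations of the coordinates. The usual recipe is to estimate the latent correlation matrix through Kendall's tau and insert it into a Gaussian procedure.

The recipe is easy to justify when the Gaussian analysis uses only entrywise errors. Differential network analysis shows its limits. Xu and Gu [1] estimate the difference $\Delta^*$ of two latent precision matrices from a score that is a polynomial in the two correlation matrices. Their stated error bounds are proportional to a bound on $\|\Delta^*\|_{1,1}$ and to the product of the two inverse smallest eigenvalues. It is unclear which of these losses belong to the proof and which belong to the model. Behind this lies a general question: *how many transelliptical observations are needed to do what $n$ Gaussian observations can do?*

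Our answers are as follows.

- For polynomial statistics of degree $D$, the number is $O(\kappa^2(n+D)+D\log(dD))$. One tuning-free construction works for all correlation matrices, radial laws and transformations.
- For arbitrary bounded statistics, including graph selection procedures, it is $O(\kappa^2n)$ given a pilot estimate. A pilot costs at most $O(\kappa^2d^2)$ observations.
- Every transelliptical minimax problem with finitely many decisions is equivalent, up to a factor of two in sample size, to the same problem for Gaussian signs. It follows that $\kappa^2(n+D)$ cannot be improved. The factor $\kappa^2$ is already needed to detect a change among five nodes.

Thus the eigenvalue factor in [1] belongs to the model. The $\ell_{1,1}$ factor does not, and we use the transfer theorem to remove it.

Section 2 discusses earlier work, and Section 3 gives the model and the construction. Section 4 states the main theorems, Section 5 applies them to differential graphs, and Section 6 concludes. All proofs are in the appendices.

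**Notation** We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{1,1}$ are the spectral, Frobenius and entrywise $\ell_1$ norms. The tensor of $r$-th derivatives is $\nabla^r$. Scalar functions act on vectors entrywise. For a random vector, $\operatorname{Var}F=\mathbb E|F-\mathbb EF|^2$. The constants $c,C$ are absolute and $C_\kappa$ depends only on $\kappa$. Their values may change between occurrences.

## 2 Related Work

Entrywise concentration of rank correlations underlies the graph estimators in [2, 3, 4]. Spectral norm bounds appear in [5, 6, 7]. In the smaller Gaussian copula model, information bounds are known in fixed dimension [8], and the normal-score matrix has recently been compared entrywise with its Gaussian oracle [9]. These results treat particular norms or first-order behavior. They do not control a general polynomial involving all entries of a large matrix.

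Direct estimators of differential graphs are studied in [1, 10, 11, 12]. Cai and Zhang [12] obtain the rate $\sqrt{s\log d/n}$ when $s\lesssim n/\log d$ and $\|\Delta^*\|_F$ is bounded. Gaussian graph selection needs no condition number bound [13], whereas rank-based estimation of mutual information deteriorates near singularity [14].

Several of our ingredients are borrowed. The sign law of elliptical differences is classical [15]. McNeil, Nešlehová and Smith [16] showed that the $t$ copula degenerates to a mixture indexed by sign patterns as its degrees of freedom vanish. This is the closest antecedent of our equivalence theorem. Our reduction to ranks uses Ramsey's theorem as in [17]. The upper bounds use Hoeffding's decomposition [18], a variance bound of Bhattacharyya type [19], and the Bargmann–Fock norm [20]. Estimating a Taylor expansion around a pilot is a known method for smooth functionals [21, 22]. The moment-matching priors follow [23].

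## 3 Semiparametric Graph Models and the Transfer Map

This section defines the model, extracts sign vectors from it, and constructs the counterpart of a Gaussian statistic.

### 3.1 Transelliptical Distribution

**Definition 3.1.** Let $d\ge2$ and let $\Sigma_X$ be a positive definite correlation matrix. We write $X\sim TE_d(\Sigma_X,\xi;f_1,\dots,f_d)$ if the $f_j$ are strictly increasing and $(f_j(X_j))_{j\le d}$ has the law of $\xi\Sigma_X^{1/2}U$. Here $U$ is uniform on the unit sphere and $\xi>0$ is independent of $U$.

As in [1], we observe independent samples of size $N$ from $TE_d(\Sigma_X,\xi;f)$ and $TE_d(\Sigma_Y,\xi;g)$. The differential graph is $\Delta^*=\Sigma_Y^{-1}-\Sigma_X^{-1}$. Put $\Sigma=\operatorname{diag}(\Sigma_X,\Sigma_Y)$. One-sample problems are included by fixing one block to be the identity.

The *Gaussian benchmark* observes a matrix $G\in\mathbb R^{n\times2d}$ with independent $N(0,\Sigma)$ rows. It has no unknown transformations or radial law.

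### 3.2 Kendall's tau and Sign Vectors

Let $M=\lfloor N/2\rfloor$, and for $i\le M$ set
$$S_i=\operatorname{sign}(X_{2i-1}-X_{2i},\;Y_{2i-1}-Y_{2i})\in\{\pm1\}^{2d}.$$
These are independent copies of the sign of an $N(0,\Sigma)$ vector (Lemma C.1). Let $\mathcal I$ be the set of pairs $j<k\le 2d$, and define the following vectors in $\mathbb R^{\mathcal I}$:
$$W_i=(S_{ij}S_{ik})_{j<k},\qquad \tau=\mathbb EW_i,\qquad \sigma=(\Sigma_{jk})_{j<k}.$$
Then $\tau$ is the vector of Kendall's tau coefficients and $\sigma=\sin(\pi\tau/2)$.

A polynomial $\psi$ of degree at most $M$ has the following unbiased estimator of $\psi(\tau)$:
$$U_\psi=\sum_{r=0}^{M}\frac{(M-r)!}{r!\,M!}\sum_{i_1,\dots,i_r\ \mathrm{distinct}}\nabla^r\psi(0)[W_{i_1},\dots,W_{i_r}].\tag{3.1}$$

### 3.3 The Estimator

Let $F(G)$ be a statistic with values in a Euclidean space. Write $\varphi(\sigma)=\mathbb EF(G)$, viewed as a function on all positive definite $2d\times2d$ correlation matrices. If $F$ is a polynomial of degree at most $D$, then $\varphi$ is a polynomial of degree at most $D/2$, by Wick's formula.

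Let $P_q$ be the Taylor polynomial of $\sin(\pi x/2)$ at zero of order $q$. We define
$$\widetilde F=U_{\varphi\circ P_q},\qquad q=\lfloor M/(2D)\rfloor.\tag{3.2}$$
The map $F\mapsto\widetilde F$ is linear, uses only ranks, and does not depend on $\kappa$.

Given $\varphi$, the estimator takes $(Nd)^{O(D)}$ arithmetic operations. Indeed, each monomial of $\varphi$ involves at most $D$ coordinates $e\in\mathcal I$. The U-statistics needed for that monomial are rescaled coefficients of $\prod_{i\le M}(1+\sum_ez_eW_{ie})$.

## 4 Main Theory

We need only one assumption.

**Assumption 4.1.** The extreme eigenvalues $\lambda=\lambda_{\min}(\Sigma)$ and $\Lambda=\lambda_{\max}(\Sigma)$ satisfy $\Lambda/\lambda\le\kappa$.

Since $\Sigma$ has unit diagonal, this gives $1/\kappa\le\lambda\le1\le\Lambda\le\kappa$.

**Theorem 4.2.** Let $F$ be a polynomial of degree at most $D$ in the $n$ Gaussian observations, where $D\ge2$. Suppose Assumption 4.1 holds and
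$$N\ge C\big(\kappa^2(n+D)+D\log(dD)\big).\tag{4.1}$$
Then, for every radial law and all marginal transformations,
$$\mathbb E\big|\widetilde F-\mathbb EF(G)\big|^2\le\operatorname{Var}F(G).\tag{4.2}$$

**Remark 4.3.** The comparison holds at each $\Sigma$ separately. For any target $\theta(\Sigma)$ it gives
$$\mathbb E|\widetilde F-\theta|^2\le2\,\mathbb E|F(G)-\theta|^2.$$
Gaussian risk bounds therefore transfer on every parameter class satisfying Assumption 4.1. So do tests justified by a comparison of means and variances, which is the criterion used in the theory of low-degree algorithms [24]. The required sample size is $O(\kappa^2n)$ for degrees as large as $n/\log(dn)$.

We next allow non-polynomial statistics. Given a pilot $\tau_0\in[-1,1]^{\mathcal I}$, let $\bar\psi$ be the Taylor polynomial of order $n-1$ at $\tau_0$ of $x\mapsto\varphi(\sin(\pi x/2))$. Set $\bar\psi=0$ if the pilot does not define a positive definite matrix.

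**Theorem 4.4.** Let $F$ be any measurable statistic of the $n$ Gaussian observations with $|F|\le1$. Suppose Assumption 4.1 holds, $|\tau_0-\tau|\le\lambda/300$, and $N\ge C\kappa^2n$. Then
$$\Big(\mathbb E\big|U_{\bar\psi}-\mathbb EF(G)\big|^2\Big)^{1/2}\le\big(\operatorname{Var}F(G)\big)^{1/2}+2^{-n}.$$

**Remark 4.5.** The pilot may be computed from separate observations. The average of $M'$ vectors $W_i$ has mean squared error at most $2d^2/M'$. Hence $O(\kappa^2d^2)$ observations give a valid pilot with probability $0.99$, without any structural assumption.

Now suppose a Gaussian procedure selects the correct graph with probability at least $1-\varepsilon$. Let $F$ be the indicator vector of its output, and select the largest coordinate of $U_{\bar\psi}$. The root mean square distance from $U_{\bar\psi}$ to the correct indicator vector is at most $2\sqrt\varepsilon+2^{-n}$. A wrong selection requires squared distance at least $1/2$. Given a valid pilot, the error probability is thus at most $16\varepsilon+4^{1-n}$, whatever the number of candidate graphs.

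For the converse, we identify how much information the transelliptical model contains. Fix any family of matrices $\Sigma$, a finite set of decisions, and a loss in $[0,1]$ depending on the decision and on $\Sigma$. Let $\mathcal R_N^{\rm TE}$ be the minimax risk, with $\xi,f,g$ unknown. Let $\mathcal R_N^{\rm sign}$ be the minimax risk from the signs of $N$ independent $N(0,\Sigma)$ vectors. Randomized rules are allowed.

**Theorem 4.6.** In every dimension, and without Assumption 4.1,
$$\mathcal R_N^{\rm sign}\le\mathcal R_N^{\rm TE}\le\mathcal R_{\lfloor N/2\rfloor}^{\rm sign}.$$

The resulting lower bounds apply to all procedures, whether or not they use ranks.

**Theorem 4.7.** There is an absolute constant $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$.

(a) Let $d\ge5$ and $0<t\le1$. There are two matrices $\Sigma$ satisfying Assumption 4.1, one with $\Delta^*=0$ and one with $\Delta^*$ supported on five nodes and $\kappa t/4\le\|\Delta^*\|_F\le\kappa t$, with the following properties. A test based on $n\ge900/t^2$ Gaussian observations distinguishes them with error probabilities at most $1/25$. Every transelliptical test with $N\le c\kappa^2/t^2$ has worst-case error probability at least $1/3$.

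(b) Let $n\ge1$, $D\ge2$ and $d\ge e^{CD}$. Suppose that for every real polynomial $F$ of degree at most $D$, some statistic of the $N$ observations satisfies (4.2) in all models obeying Assumption 4.1. Then
$$N\ge c\Big(\kappa^2(n+D)+\frac{\log d}{\log\log d}\Big).$$

**Remark 4.8.** For bounded $D$, condition (4.1) is optimal up to a factor $\log\log d$ in its additive term. Taking $t=\min(1,c\kappa/\sqrt N)$ in (a) shows that the minimax Frobenius error for $\Delta^*$ is at least of order $\min(\kappa,\kappa^2/\sqrt N)$. Both blocks in this example have smallest eigenvalue of order $1/\kappa$. The product of inverse eigenvalues in [1] is therefore unavoidable.

## 5 Application to Differential Graphs

We start from the population score used in [1, 10]:
$$\Gamma(\Delta)=\Sigma_X\Delta\Sigma_Y-\Sigma_X+\Sigma_Y=\Sigma_X(\Delta-\Delta^*)\Sigma_Y.$$
For fixed $\Delta$, substituting the Gaussian sample second-moment matrices gives an unbiased statistic of degree four, so Theorem 4.2 applies.

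Suppose $\Delta^*$ has at most $s\ge1$ nonzero entries and $\|\Delta^*\|_F\le R$. The choice $R=\kappa\sqrt s$ is always valid. Put
$$L=\log N\cdot\log(dN),\qquad \mu=C_\kappa\big(\sqrt{L/N}+RL/N\big).$$
Split the data into $T=\lceil\kappa^4\log N\rceil$ rounds of $K=\lceil32\log(dN)\rceil$ equal batches, and set $\Delta_0=0$. In round $t$, estimate $\Gamma(\Delta_t)$ by (3.2) on each batch, and let $\widehat\Gamma_t$ be the entrywise median. Then solve the convex program
$$\Delta_{t+1}=\operatorname*{argmin}_{\|\Delta\|_2\le\kappa,\ \|\Delta\|_F\le R}\ \tfrac12\big\|\Delta-\Delta_t+\kappa^{-2}\widehat\Gamma_t\big\|_F^2+\kappa^{-2}\mu\|\Delta\|_{1,1}.\tag{5.1}$$

**Corollary 5.1.** Under Assumption 4.1, if $N\ge C_\kappa L\log d$, then with probability at least $1-1/(dN)$,
$$\|\Delta_T-\Delta^*\|_F\le C_\kappa\sqrt s\Big(\sqrt{\frac LN}+\frac{RL}N\Big).$$

**Remark 5.2.** Unlike [1], this requires no $\ell_1$ bound on any matrix. Unlike [12], it allows $N\ll s$ and unbounded $\|\Delta^*\|_F$, at the cost of an extra logarithmic factor. If $\kappa$ is fixed and $\|\Delta^*\|_F\asymp R\asymp\sqrt s$, the relative error tends to zero once $N\gg L(\sqrt s+\log d)$.

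## 6 Conclusions

In the worst case over models, one Gaussian observation is worth order $\kappa^2$ transelliptical observations. We proved this for polynomial statistics in any dimension, up to the additive terms in (4.1), and for all bounded statistics given a pilot.

Two limits should be noted. First, we do not know whether arbitrary tests transfer without a pilot at a cost polylogarithmic in $d$. Some additional cost is necessary, since the proof of Theorem 4.7(b) gives two priors that one Gaussian observation distinguishes but $c\kappa^2\log d$ transelliptical observations cannot. Second, our least favorable radial laws are extremely dispersed. The lower bounds concern the full transelliptical model and do not apply to a fixed radial law.

## A Proof of Main Theorems

For an entire function $\phi(z)=\sum_\alpha\phi_\alpha z^\alpha$ with real coefficients, and for $\beta>0$, define the Fock norm by
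$$\|\phi\|_{(\beta)}^2=\sum_{r\ge0}\frac{\beta^r}{r!}|\nabla^r\phi(0)|^2=\sum_\alpha\beta^{|\alpha|}\alpha!\,|\phi_\alpha|^2=\mathbb E|\phi(\sqrt\beta Z)|^2.$$
Here $|\alpha|$ is the total degree, and $Z$ has independent standard complex Gaussian coordinates.

The upper bounds rest on comparing two such norms. Gaussian variance is bounded below by a Fock norm of the mean function (Lemma B.1), and the error of (3.1) is bounded above by a Fock norm (Lemma B.3). Lemmas B.1, B.3 and B.4 extend to vector values by summing over coordinates.

*Proof of Theorem 4.2.* Put $\beta=\lambda^2/(n+D)$, $\gamma=16\Lambda^2/M$ and $\phi=\varphi(\sigma+\cdot)-\varphi(\sigma)$. Lemma B.1 gives $\|\phi\|_{(\beta)}^2\le\operatorname{Var}F$. Condition (4.1) gives $256\gamma\le\beta/4$, and in particular $\gamma\le1/(12D)$.

Let $h=P_q(\tau)-\sigma$. By Taylor's theorem, $|h|\le2d(\pi/2)^{q+1}/(q+1)!$. Also,
$$\log(d/\beta)\le\log(dD)+\kappa^2(n+D)/D.$$
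Hence (4.1) makes $q$ a large multiple of $\log(d/\beta)$, and so $|h|\le\beta/4$. Since $D\beta\le1$, it follows that $|h|\sqrt{4D/\beta}\le1/2$.

With $\eta(z)=P_q(\tau+z)-P_q(\tau)$, we have
$$\varphi(P_q(\tau+z))-\varphi(\sigma)=\phi(h+\eta(z)),$$
a polynomial of degree at most $M/2$. Applying Lemmas B.3, B.4(b) and B.4(a) in turn,
$$\big(\mathbb E|\widetilde F-\varphi(\sigma)|^2\big)^{1/2}\le\|\phi(h+\eta(\cdot))\|_{(\gamma)}\le\|\phi(h+\cdot)\|_{(\beta/4)}\le2\|\phi\|_{(\beta/4)}.$$
Because $\phi(0)=0$, the right side is at most $\|\phi\|_{(\beta)}$. ∎

*Proof of Theorem 4.4.* Put $\psi(x)=\varphi(\sin(\pi x/2))$, $\rho=|\tau_0-\tau|$ and $\gamma_0=\lambda^2/(3072n)$. Every $\tau'$ on the segment from $\tau_0$ to $\tau$ defines a correlation matrix $\Sigma'$ with $\|\Sigma'-\Sigma\|_F\le\lambda/2$. Its smallest eigenvalue is therefore at least $\lambda/2$.

At $\Sigma'$, apply Lemma B.1 with $k=n$. Then apply Lemma B.4(b) to the Taylor terms of $\varphi$ of orders $1,\dots,n$, with $P(x)=\sin(\pi x/2)$. The composition has the same derivatives of orders $1,\dots,n$ as $\psi$. Since $256\gamma_0=(\lambda/2)^2/(3n)$, we obtain
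$$\sum_{r=1}^n\frac{\gamma_0^r}{r!}|\nabla^r\psi(\tau')|^2\le\operatorname{Var}_{\Sigma'}F\le1.\tag{A.1}$$
In particular, $|\nabla^n\psi|^2\le n!\,\gamma_0^{-n}$ on the segment. For $0\le r<n$, Taylor's theorem gives
$$|\nabla^r(\bar\psi-\psi)(\tau)|^2\le n!\,\gamma_0^{-n}\rho^{2(n-r)}/((n-r)!)^2.$$

Let $\gamma=16\Lambda^2/M$. The hypotheses give $\gamma/\gamma_0\le1/24$ and $\rho^2/(n\gamma_0)\le1/24$. Using $1/j!\le e^nn^{-j}$,
$$\sum_{r<n}\frac{\gamma^r}{r!}|\nabla^r(\bar\psi-\psi)(\tau)|^2\le e^n\Big(\frac\gamma{\gamma_0}+\frac{\rho^2}{n\gamma_0}\Big)^n\le4^{-n}.$$
Together with (A.1) at $\tau'=\tau$, the triangle inequality yields
$$\|\bar\psi(\tau+\cdot)-\psi(\tau)\|_{(\gamma)}\le(\operatorname{Var}F)^{1/2}+2^{-n}.$$
Lemma B.3 completes the proof. ∎

*Proof of Theorem 4.6.* For the upper bound, apply a sign rule to $S_1,\dots,S_M$.

For the lower bound, fix $\varepsilon>0$. By Lemma B.5, for every finite subfamily some sign rule has risk at most $\mathcal R_N^{\rm TE}+\varepsilon$ on that subfamily. Sign rules form a compact set, and the risk at each $\Sigma$ is continuous on this set. By the finite intersection property, one rule satisfies the bound on the whole family. ∎

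*Proof of Theorem 4.7.* Let $\epsilon_*=2/\kappa$ and $A_t=A(\epsilon_*(1+t))$, where $A(\epsilon)$ is the $5\times5$ matrix of Lemma B.6. For $t\in[0,1]$ its eigenvalues lie in $[2/\kappa,5/4]$. Throughout, we pad with identity blocks to reach dimension $d$. If $x\sim N(0,A_t)$, then
$$\zeta=\mathbf 1^\top x/\sqrt{5\epsilon_*}\sim N(0,1+t).$$

Let $\mathcal L(t)$ be the likelihood ratio of $N$ sign vectors under $A_t$ against $A_0$. By Lemma B.6 it extends holomorphically to $|t|\le1001$. It has mean one, and its $L^2$ norm under $A_0$ satisfies
$$\|\mathcal L(t)\|^2\le\exp(CN|t|^2/\kappa^2).\tag{A.2}$$

*Part (a).* Take $\Sigma_X=A_0$ and $\Sigma_Y\in\{A_0,A_t\}$. Under the alternative, one eigenvalue of $\Delta^*$ is $-\kappa t/(2+2t)$ and the other four nonzero eigenvalues are $O(t/\kappa)$. This gives the bounds on $\|\Delta^*\|_F$.

On the second Gaussian sample, $F=(nt)^{-1}\sum_i(\zeta_i^2-1)$ has mean $0$ or $1$ and variance at most $8/(nt^2)<1/100$. Thresholding at $1/2$ errs with probability at most $1/25$. If $N\le c\kappa^2/t^2$, then (A.2) puts the two sign laws within total variation $1/10$. Lemma B.5 gives the transelliptical bound.

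*Part (b), the term $\kappa^2D$.* For an integer $r\ge1$, consider the signed measure
$$2^{-r}\sum_{k=0}^r(-1)^{r-k}\binom rk\delta_{k/r}.$$
Its positive and negative parts each have mass $1/2$. Adding $\frac12\delta_0$ to each gives probability measures $\nu_1$ and $\nu_0$. Their moments of order below $r$ agree, and their $r$-th moments differ by $a=2^{-r}r!\,r^{-r}\ge(2e)^{-r}$.

Take $r=\lfloor D/2\rfloor$ and $B=\lceil100\cdot32^r/a^2\rceil$, so that $5B\le e^{CD}$. Fix $\Sigma_X=I$. Let $\Sigma_Y$ have diagonal blocks $A_{t_1},\dots,A_{t_B}$, where the $t_b$ are independent draws from $\nu_0$ under one prior and from $\nu_1$ under the other. From a single Gaussian observation form
$$F=\frac1{aB}\sum_{b\le B}\frac{\mathrm{He}_{2r}(\zeta_b)}{(2r-1)!!},$$
where $\mathrm{He}_{2r}(x)=\mathbb E(x+iV)^{2r}$ with $V\sim N(0,1)$.

The $b$-th summand has mean $t_b^r$. By Jensen's inequality, its second moment is at most
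$$\frac{\mathbb E(\zeta_b^2+V^2)^{2r}}{((2r-1)!!)^2}\le\frac{16^r(2r)!}{((2r-1)!!)^2}\le2r\cdot16^r\le32^r.$$
Thus $\operatorname{Var}F\le1/100$ for every value of $(t_b)$. The prior means of $\mathbb EF$ differ by one, and its prior variances are at most $1/100$. Thresholding any statistic satisfying (4.2) would therefore give error probability at most $0.16$ under each prior.

On the other hand, the integral formula for finite differences and Cauchy's estimate on circles of radius $1000$ give
$$\Big\|\int\mathcal L\,d(\nu_1-\nu_0)\Big\|\le\frac a{r!}\sup_{t\in[0,1]}\|\mathcal L^{(r)}(t)\|\le a\,1000^{-r}e^{CN/\kappa^2}.$$
Since $\nu_0\ge\frac12\delta_0$, the $\chi^2$ divergence between the two sign mixtures of one block is at most twice the square of this bound. If $N\le c\kappa^2r$, then $B$ times this divergence is at most $400(32e/10^6)^r<0.04$. The blocks are independent, so the full mixtures are within total variation $\frac12\sqrt{e^{0.04}-1}<0.11$. By Lemma B.5 this contradicts the preceding paragraph. Hence $N\ge c\kappa^2D$.

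*Part (b), the term $\kappa^2n$.* For $n\ge900$, use the statistic of part (a) with $t=30/\sqrt n$. A counterpart satisfying (4.2) gives a test with error at most $1/25$, so $N\ge c\kappa^2n$. For smaller $n$, this follows from $N\ge c\kappa^2D$.

*Part (b), the logarithmic term.* Let $r\in\{N+1,N+2\}$ be odd. Use independent $2\times2$ blocks with correlation $\sin(\pi t_b/4)$, where $t_b$ is drawn from $\nu_0$ or $\nu_1$. The condition number is below $6$. The law of $N$ sign vectors in one block is a polynomial of degree $N$ in $t_b$, so the two sign mixtures coincide.

By the mean value formula for finite differences, the prior mean correlations differ in absolute value by some $a'\ge(4r)^{-r}$. With $B=\lceil200/a'^2\rceil$ blocks, the statistic $F=(a'B)^{-1}\sum_bx_{b1}x_{b2}$ has the same separation and variance bounds as before. This is a contradiction unless $d<2B$. Therefore $\log d\le CN\log(2N)$, which gives the claim. ∎

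*Proof of Corollary 5.1.* Each row of a Gaussian sample second-moment matrix has mean of norm at most $\sqrt\kappa$ and covariance at most $(2\kappa/n)I$. The two samples are independent. Hence, for $\Delta$ in the constraint set of (5.1), each entry of the Gaussian score has variance at most $C_\kappa(1/n+R^2/n^2)$.

Condition on the earlier rounds. Theorem 4.2 applies to each batch with $D=4$ and some $n\ge N/(C_\kappa L)$. By the Chebyshev and Hoeffding inequalities, each median errs by more than $\mu$ with probability at most $e^{-K/8}\le(dN)^{-4}$. With probability at least $1-1/(dN)$, all entries in all rounds are therefore accurate to within $\mu$.

Put $H_t=\Delta_t-\Delta^*$. The map $H\mapsto\Sigma_XH\Sigma_Y$ is self-adjoint with spectrum in $[\kappa^{-2},\kappa^2]$. Since $\Delta^*$ is feasible, the optimality condition for (5.1) gives
$$\|H_{t+1}\|_F^2\le(1-\kappa^{-4})\|H_t\|_F\|H_{t+1}\|_F+\kappa^{-2}\mu\big(\|H_{t+1}\|_{1,1}+\|\Delta^*\|_{1,1}-\|\Delta_{t+1}\|_{1,1}\big).$$
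In the last bracket, entries outside the support of $\Delta^*$ cancel, so the bracket is at most $2\sqrt s\|H_{t+1}\|_F$. Iterating gives $\|H_T\|_F\le R/N+2\kappa^2\mu\sqrt s$. ∎

## B Lemmas in the Proof of Main Theorems

**Lemma B.1.** Let $F$ be a real polynomial or a bounded measurable function of $n$ independent $N(0,\Sigma)$ vectors, where $\Sigma$ is any correlation matrix with $\Sigma\succeq\lambda I\succ0$. If $k\ge1$ and $\beta\le\lambda^2/(n+2k)$, then
$$\sum_{r=1}^k\frac{\beta^r}{r!}|\nabla^r\varphi(\sigma)|^2\le\operatorname{Var}F.$$

*Proof.* Let $u_\ell$ be the degree-$\ell$ Taylor term at zero of $u(x)=\mathbb EF(G+x)$, and write $\|\cdot\|$ for $\|\cdot\|_{(1)}$. Let $\partial_{ij}=\partial/\partial x_{ij}$ and $\mathcal D_{jl}=\sum_{i\le n}\partial_{ij}\partial_{il}$. Lemma C.2 gives
$$\operatorname{Var}F\ge\sum_{\ell\ge1}\lambda^\ell\|u_\ell\|^2,\qquad \partial_{e_1}\cdots\partial_{e_r}\varphi(\sigma)=\mathcal D_{e_1}\cdots\mathcal D_{e_r}u_{2r}\quad(e_1,\dots,e_r\in\mathcal I).\tag{B.1}$$

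In the Fock inner product, multiplication by $x_a$ is adjoint to $\partial_a$. Therefore
$$\langle x_av,x_bw\rangle=\delta_{ab}\langle v,w\rangle+\langle\partial_bv,\partial_aw\rangle.$$
If $v$ is homogeneous of degree $\ell$, then also $\sum_a\|\partial_av\|^2=\ell\|v\|^2$. For such $v$ put $v_{ii'}=\sum_jx_{ij}\partial_{i'j}v$. These identities and Cauchy–Schwarz give
$$\sum_{i,i'}\|v_{ii'}\|^2=n\ell\|v\|^2+\sum_{i,i',j,l}\langle\partial_{il}\partial_{i'j}v,\partial_{ij}\partial_{i'l}v\rangle\le\big(n\ell+\ell(\ell-1)\big)\|v\|^2,$$
$$\sum_{i,i'}\langle v_{ii'},v_{i'i}\rangle=\ell\|v\|^2+\sum_{j,l}\|\mathcal D_{jl}v\|^2.$$
By Cauchy–Schwarz again, the second sum is at most the first. Hence
$$\sum_{e\in\mathcal I}\|\mathcal D_ev\|^2\le\frac\ell2(n+\ell-2)\|v\|^2.$$
Apply this with $\ell=2r,2r-2,\dots,2$. For $r\le k$ it yields $|\nabla^r\varphi(\sigma)|^2\le r!\,(n+2k)^r\|u_{2r}\|^2$. The claim now follows from (B.1). ∎

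**Lemma B.2.** $\operatorname{Cov}(W_1)\preceq8\Lambda^2I$.

*Proof.* Let $V\sim N(0,\Sigma)$ and $S=\operatorname{sign}V$. For a real function $Q$ of a sign vector, let $Q_j$ be half the difference between its values with coordinate $j$ set to $+1$ and to $-1$. We first prove
$$\operatorname{Var}Q(S)\le\Lambda\sum_j\mathbb E\big[Q_j(S)^2\mid V_j=0\big].\tag{B.2}$$

For $0\le t<1$, let $V,V'$ be jointly Gaussian with covariances $\Sigma$ and cross-covariance $t\Sigma$. Put $m(t)=\mathbb E\,Q(\operatorname{sign}V)Q(\operatorname{sign}V')$. By Lemma C.2, $m'(t)=\sum_{j,l}\Sigma_{jl}H_{jl}$, where
$$H_{jl}=\partial_{x_j}\partial_{y_l}\,\mathbb E\big[Q(\operatorname{sign}(V+x))\,Q(\operatorname{sign}(V'+y))\big]\Big|_{x=y=0}.$$
The vectors $V$ and $V'$ are conditionally independent and identically distributed given a common $N(0,t\Sigma)$ summand. So $H$ is an average of outer products of a gradient with itself. Thus $H\succeq0$ and $m'(t)\le\Lambda\operatorname{tr}H$.

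Differentiating across the two coordinate hyperplanes gives
$$H_{jj}=\frac4{2\pi\sqrt{1-t^2}}\,\mathbb E\big[Q_j(\operatorname{sign}V)\,Q_j(\operatorname{sign}V')\mid V_j=V_j'=0\big].$$
Under this conditioning, each of $V$ and $V'$ has the law of $V$ given $V_j=0$. Apply Cauchy–Schwarz and integrate over $t\in[0,1)$. This proves (B.2).

Now let $\Sigma^{(j)}$ be the correlation matrix of the other coordinates given $V_j=0$. Since $\sum_l\Sigma_{jl}^2\le\Lambda$, at most $2\Lambda$ indices have $\Sigma_{jl}^2>1/2$. Their block of $\Sigma^{(j)}$ has norm at most its trace, which is at most $2\Lambda$. The remaining coordinates have conditional variances at least $1/2$, so their block also has norm at most $2\Lambda$. Since $\Sigma^{(j)}\succeq0$, we get $\|\Sigma^{(j)}\|_2\le4\Lambda$.

Take $Q(S)=\sum_{j<l}a_{jl}S_jS_l$, with $a_{lj}=a_{jl}$. By Lemma C.1,
$$\mathbb E[Q_j(S)^2\mid V_j=0]\le4\Lambda\sum_{l\ne j}a_{jl}^2.$$
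Substituting into (B.2) gives $\operatorname{Var}Q(S)\le8\Lambda^2\sum_{j<l}a_{jl}^2$. ∎

**Lemma B.3.** If $\psi$ has degree at most $M/2$ and $\gamma=16\Lambda^2/M$, then for every constant $b$,
$$\mathbb E|U_\psi-b|^2\le\|\psi(\tau+\cdot)-b\|_{(\gamma)}^2.$$

*Proof.* Substitute $W_i=\tau+(W_i-\tau)$ into (3.1) and expand. This gives
$$U_\psi=\psi(\tau)+\sum_{r\ge1}\frac1{r!\binom Mr}\sum_{i_1<\dots<i_r}\nabla^r\psi(\tau)[W_{i_1}-\tau,\dots,W_{i_r}-\tau].$$
Terms with different index sets are orthogonal. By independence and Lemma B.2, each multilinear term of order $r$ has second moment at most $(8\Lambda^2)^r|\nabla^r\psi(\tau)|^2$. Finally, $r!\binom Mr\ge(M/2)^r$ for $r\le M/2$. ∎

**Lemma B.4.** Let $\phi$ be a polynomial on $\mathbb R^{\mathcal I}$ of degree at most $k$.

(a) $\|\phi(h+\cdot)\|_{(\beta)}\le\exp(|h|\sqrt{k/\beta})\,\|\phi\|_{(\beta)}$.

(b) Let $P$ be $\sin(\pi x/2)$ or one of its Taylor polynomials at zero. Let $\tau\in[-1,1]^{\mathcal I}$ and $\eta(z)=P(\tau+z)-P(\tau)$. If $\gamma\le1/(12k)$, then $\|\phi\circ\eta\|_{(\gamma)}\le\|\phi\|_{(256\gamma)}$.

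*Proof.* (a) We have $\sum_e\|\partial_e\phi\|_{(\beta)}^2\le(k/\beta)\|\phi\|_{(\beta)}^2$. So $h\cdot\nabla$ has operator norm at most $|h|\sqrt{k/\beta}$ on polynomials of degree at most $k$. Translation by $h$ is the exponential of this operator.

(b) For complex $z$ and $e\in\mathcal I$,
$$|P'(\tau_e+z)|\le\tfrac\pi2\cosh\big(\tfrac\pi2(1+|z|)\big)\le4e^{2|z|}.$$
Let $\omega=P(\tau_e+\sqrt\gamma Z_e)-P(\tau_e)$. The variable $|Z_e|^2$ is standard exponential, and $4j\sqrt\gamma|Z_e|\le|Z_e|^2/2+8j^2\gamma$. For $1\le j\le k$ it follows that
$$\mathbb E|\omega|^{2j}\le(16\gamma)^je^{8j^2\gamma}\,2^{j+1}j!\le(128\gamma)^jj!.$$
Rotation invariance of $Z_e$ gives $\mathbb E\omega^j=0$ for $j\ge1$. By Cauchy–Schwarz with weights $2^{-j}$,
$$\mathbb E\Big|\sum_{j=0}^kb_j\omega^j\Big|^2\le|b_0|^2+\sum_{j=1}^k2^j|b_j|^2\,\mathbb E|\omega|^{2j}\le\sum_{j=0}^k(256\gamma)^jj!\,|b_j|^2.$$
This is an inequality between two positive semidefinite Gram matrices, and such inequalities are preserved by tensor products. The coordinates of $Z$ are independent, so taking the product over $e\in\mathcal I$ proves (b). ∎

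**Lemma B.5.** Fix finitely many matrices $\Sigma$, a number $\varepsilon>0$, and a randomized rule with finitely many outputs based on the $N$ transelliptical observations. Then there are $\xi$, increasing bijections $f_j,g_j$ of $\mathbb R$, and a rule based on $N$ Gaussian sign vectors, such that the two output laws are within total variation $\varepsilon$ for each of these $\Sigma$.

*Proof.* Each approximation below can be made arbitrarily accurate, simultaneously for the finitely many $\Sigma$.

*Choice of radial law.* Take $\xi=a^J\chi_d$, where $J$ is uniform on $\{1,\dots,m\}$ and independent of the chi variable $\chi_d$. Each latent observation is then a Gaussian vector multiplied by its own factor $a^J$. For large $m$ and $a$, with probability close to one, the exponents are distinct and every Gaussian entry has absolute value in $(a^{-1/2},a^{1/2})$. On this event, the ranks within each column are a function of the Gaussian signs and the exponents. The exponents are independent of the signs and have a known law. So any rank rule can be simulated from signs, and it remains to reduce the given rule to a rank rule.

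*Choice of transformations.* View the data as an $N\times2d$ matrix, and let $\delta$ map it to the rule's vector of output probabilities. For a set $\mathcal B=\{b_1<\dots<b_{2dN}\}$ of positive integers and a matrix $r$ of column ranks, put
$$y_{ij}=b_{(j-1)N+r_{ij}},\qquad\bar\delta(\mathcal B,r)=\mathbb E\,\delta(y+U/2),$$
where $U$ has independent uniform entries on $[0,1]$. Color $\mathcal B$ by a fine rounding of the finite list $(\bar\delta(\mathcal B,r))_r$. By Lemma C.3 there are an infinite set $\mathcal H$ and a rank rule $\delta'$ such that $\bar\delta(\mathcal B,r)$ is as close as desired to $\delta'(r)$ whenever $\mathcal B\subset\mathcal H$.

The latent data matrix has a density. Divide a long interval into short equal cells. Each latent law is then close in total variation to a law that is supported on products of these cells, is uniform within each product, and never puts two entries of one column in the same cell.

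For column $j$, map the cells in order, affinely, onto intervals $[b,b+1/2)$ with $b\in\mathcal H$, using larger values of $b$ than for column $j-1$. Under the approximating law, and given the cells, the transformed data have the law of $y+U/2$. The output of $\delta$ is therefore close in law to that of $\delta'$ applied to the ranks.

Finally, interpolate across the jumps on a set of arbitrarily small Lebesgue measure, and extend the maps to increasing bijections of $\mathbb R$. Their inverses are the required $f_j,g_j$. ∎

**Lemma B.6.** Let $A(\epsilon)$ be the $5\times5$ correlation matrix with all off-diagonal entries $(\epsilon-1)/4$. Let $p_\epsilon$ be the law of the sign of an $N(0,A(\epsilon))$ vector. Then $p_\epsilon$ extends holomorphically to a disc around $\epsilon=0$. For all sufficiently small $\epsilon_*>0$ and complex $|t|\le1001$,
$$\sum_{v\in\{\pm1\}^5}\frac{|p_{\epsilon_*(1+t)}(v)-p_{\epsilon_*}(v)|^2}{p_{\epsilon_*}(v)}\le C\epsilon_*^2|t|^2.$$

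*Proof.* The eigenvalues of $A(\epsilon)$ are $\epsilon$ in the direction $\mathbf 1$ and $(5-\epsilon)/4$ on its orthogonal complement.

Odd moments of the signs vanish, so $p_\epsilon(v)$ is a linear combination of moments of at most four coordinates. Each such moment is an integral against a Gaussian density whose covariance is positive definite at $\epsilon=0$. These integrals are holomorphic near zero, which proves the first claim.

At $\epsilon=0$ the Gaussian vector is nondegenerate on $\mathbf 1^\perp$. This hyperplane meets the open orthant of every $v\ne\pm\mathbf 1$. For these $v$ we have $p_0(v)>0$, and their terms are $O(\epsilon_*^2|t|^2)$.

For $v=\mathbf 1$, write the Gaussian vector as $V+\sqrt{\epsilon/5}\,z\mathbf 1$, with $V\in\mathbf 1^\perp$ and an independent $z\sim N(0,1)$. All coordinates are positive exactly when $z>0$ and $V$ lies in a centered four-dimensional simplex of diameter proportional to $\sqrt\epsilon\,z$. Given $z$, this has probability at most $C\epsilon^2z^4$, and at least $c\epsilon^2$ when $z\in[1,2]$. Thus $p_\epsilon(\mathbf 1)\asymp\epsilon^2$ as $\epsilon\downarrow0$.

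The holomorphic extension therefore has a double zero at the origin, and its derivative is $O(|\epsilon|)$. The corresponding term is $O(\epsilon_*^4|t|^2/\epsilon_*^2)$. The case $v=-\mathbf 1$ is identical. ∎

## C Auxiliary Lemmas

The following facts are classical.

**Lemma C.1.** If $X,X'$ are independent copies of $TE_d(\Sigma,\xi;f)$, then $\operatorname{sign}(X-X')$ has the law of the sign of an $N(0,\Sigma)$ vector. Its covariance matrix is $\frac2\pi\arcsin\Sigma$, taken entrywise, and has spectral norm at most $\|\Sigma\|_2$.

*Proof.* The difference $\xi U-\xi'U'$ is rotation invariant and almost surely nonzero. Its direction is therefore uniform, which gives the sign law. The covariance formula is Sheppard's (see [15]). The series for $\frac2\pi\arcsin$ expresses this matrix as a convex combination of positive Hadamard powers of $\Sigma$. By the Schur product theorem, each has norm at most $\|\Sigma\|_2$. ∎

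**Lemma C.2** (Hermite expansion and heat equation). Let $V\sim N(0,\Omega)$ with $\Omega\succ0$, let $F$ be a polynomial or a bounded measurable function, and put $u(x)=\mathbb EF(V+x)$. Then
$$\operatorname{Var}F(V)=\sum_{\ell\ge1}\frac1{\ell!}\big\langle\nabla^\ell u(0),\,\Omega^{\otimes\ell}\nabla^\ell u(0)\big\rangle.$$
For $a\ne b$, the derivative of $u$ with respect to the common value $\Omega_{ab}=\Omega_{ba}$ is $\partial_a\partial_bu$.

**Lemma C.3** (Ramsey). If the $k$-element subsets of $\mathbb N$ are colored with finitely many colors, then there is an infinite set all of whose $k$-element subsets have the same color.
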